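# Lower Bounds for Exact Real Variable Models of Zero-One Problems, with Arbitrary Real Coefficients

Claude

*Autonomous unpublished manuscript*

*Dumitru and Luban replace n discrete variables by n concave terms, and propose for this purpose $\delta(u)=u/(\alpha+u)$ and its compositions. This paper examines how far the number of terms can be lowered in an exact model: a polytope which, cut by one concave constraint, projects onto $\{0,1\}^n$. The coefficients may be any real numbers.*

*It is shown that, for all but countably many $\nu\in(0,1)$, an exact model with m linear inequalities and k terms of the composition $e^{\delta}+e^{\delta^\nu}$ must have $m+k+1\ge 2^{n/(4k)}/(3\sqrt k)$. Polynomial size therefore requires order $n/\log n$ terms, and that many suffice. For each of $\delta$, $\delta^\nu$ and $e^\delta$, one term and $O(n)$ inequalities are enough.*

*The worst case for one term is also found, within a constant factor. Every continuous strictly concave function admits a model with $4\cdot2^{n/2}$ inequalities, and a random analytic perturbation of $\delta$ almost surely requires $2^{n/2}-1$. For such a perturbation, even arbitrary convex semialgebraic constraints require $2^n$ algebraically independent coefficients.*

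## 1. THREE CLASSES OF CONCAVE FUNCTIONS

Throughout, $\alpha>0$ is fixed, td denotes transcendence degree, and dimensions are over $\mathbb Q$ when no other field is indicated.

### 1.1. Functions of exponential type

Let $f$ be continuous and strictly concave on an interval $J$. Let $H$ be a real $d$-dimensional space of analytic functions of $t\in\mathbb R$, invariant under translations and containing $1$ and $t$. We say that $f$ is of *exponential type $d$* if some such $H$ contains functions $\gamma_0,\gamma_1,\gamma_2$ for which, on an open interval,

$$\gamma_0\ne0,\qquad u=\gamma_1/\gamma_0\in J\ \text{ is nonconstant},\qquad f(u)=\gamma_2/\gamma_0. \tag{1}$$

The one-variable cases of functions (1), (23) and (25) of [8] belong to this class:

| $f$ | $(\gamma_0,\gamma_1,\gamma_2)$ | $d$ |
|---|---|---|
| $\delta$ | $(\alpha+t,\ t(\alpha+t),\ t)$ | 3 |
| $\delta^\nu$, $0<\nu<1$ | $(1-e^t,\ \alpha e^t,\ (1-e^t)e^{\nu t})$ | 5 |
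| $e^\delta$ | $(1-t,\ \alpha t,\ (1-t)e^t)$ | 4 |

So do $1-e^{-u}$, $\log u$ and $u^\nu$.

### 1.2. Function $G_\nu$

For $0<\nu<1$ and $u\ge0$ we define

$$G_\nu(u)=e^{\delta(u)}+e^{\delta(u)^\nu}. \tag{2}$$

It increases from $2$ towards $2e$, so after normalization it is quasi-boolean in the sense of [8].

It is strictly concave. Indeed, for $0<\mu\le1$ and $s=\delta(u)>0$, the second derivative of $e^{\delta^\mu}$ has the sign of $(\mu s^\mu+\mu-1)(1-s)-2s$. This is negative, because $s^\mu\le\mu s+1-\mu$ gives $\mu s^\mu+\mu-1\le s$.

We use three published results.

**(K)** For all but countably many real $\nu$ there is a derivation $\partial$ of the field $\mathbb R$ such that $\partial\nu\ne0$ and $\partial e^t=e^t\partial t$ for all $t$ ([10, Theorem 1.1 and Remark 3.4]; see also [4, §2]). Such $\nu$ are called *exponentially transcendental*.

Fix such $\nu$ and $\partial$, and put $C=\ker\partial$. The field $C$ is closed under exp and algebraically closed in $\mathbb R$. In particular, $\nu$ is transcendental over $C$.

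**(A)** If $V\subset\mathbb R$ is a $\mathbb Q$-subspace with $0<\dim((V+C)/C)<\infty$, then [1, Theorem 3]

$$\operatorname{td}(C(V,e^V)/C)\ge\dim((V+C)/C)+1 .$$

**(R)** Let $L\subset F$ be fields of characteristic zero, let $a_i\in F^*$, and let $\beta_i\in L$ be linearly independent over $\mathbb Q$. If $\sum\beta_i\,da_i/a_i=0$ in the module of differentials $\Omega_{F/L}$, then each $a_i$ is algebraic over $L$ [16, Proposition 4].

**Lemma 1.2.1.** If $U\subset\mathbb R$ is a $\mathbb Q$-subspace of finite dimension $r$, then

$$\operatorname{td}\big(C(\nu,U,e^U,e^{\nu U})/C(\nu,U)\big)\ge r .$$

*Proof.* Assume $r\ge1$. Put $V=U+\nu U$ and $c=\dim(V\cap C)$, and let $\rho$ be the dimension over $\mathbb Q(\nu)$ of the $\mathbb Q(\nu)$-span of $U$.

Choose a basis of this span inside $U$, and let $F_i$ be the $\mathbb Q(\nu)$-span of its first $i$ elements. The image $U_i$ of $U\cap F_i$ in $F_i/F_{i-1}$ is nonzero. The image of $V\cap F_i$ contains $U_i+\nu U_i$, which is larger than $U_i$ since $\nu$ is transcendental. Summing over $i$ gives $\dim V\ge r+\rho$.

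A $\mathbb Q$-basis of $V\cap C$ remains independent over $\mathbb Q(\nu)$, as $\nu$ is transcendental over $C$. Hence $c\le\rho$ and $\operatorname{td}(C(\nu,U)/C)\le1+\rho-c$. By (A), $\operatorname{td}(C(V,e^V)/C)\ge r+\rho-c+1$. Subtraction gives the claim. ∎

This is the argument of Bays, Kirby and Wilkie [4, Theorem 1.2], with a larger base field.

**Lemma 1.2.2.** The tensors $a\otimes a^\nu$, $a>0$, are linearly independent over $C$ in $\mathbb R\otimes_C\mathbb R$.

*Proof.* Since $C$ is algebraically closed in $\mathbb R$, this ring is a domain. Let $F$ be its field of fractions, and put $z(t)=e^t\otimes e^{\nu t}$.

We show that if $t_1,\dots,t_r$ are $\mathbb Q$-independent, then the $z_i=z(t_i)$ are algebraically independent over $C$. This suffices: finitely many distinct numbers $t$ lie in a group $\mathbb Zt_1\oplus\dots\oplus\mathbb Zt_r$, and their images $z(t)$ are distinct Laurent monomials in the $z_i$.

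Take a counterexample with $r$ minimal, and put $L=C(z_1,\dots,z_r)$. There are $\beta_i\in L$, not all zero, such that

$$\sum_i\beta_i\,dz_i/z_i=0\quad\text{in }\Omega_{F/C}. \tag{3}$$

The $\beta_i$ are $\mathbb Q$-independent. Otherwise, expressing them in a basis of the additive group they generate turns (3) into a nontrivial relation among fewer than $r$ forms $dz(t_l')/z(t_l')$, with the $t_l'$ independent over $\mathbb Q$. That would be a smaller counterexample.

Write $z_i=a_ib_i$, where $a_i=e^{t_i}\otimes1$ and $b_i=1\otimes e^{\nu t_i}$. The space $\Omega_{F/C}$ is the direct sum of the subspaces spanned by the differentials of the two tensor factors. Thus (3) gives $\sum\beta_i\,da_i/a_i=0$, which then also holds in $\Omega_{F/L}$. By (R), all $a_i$, and so all $b_i$, are algebraic over $L$. Therefore

$$\operatorname{td}(L/C)\ge\operatorname{td}(C(e^{t_1},\dots,e^{t_r})/C)+\operatorname{td}(C(e^{\nu t_1},\dots,e^{\nu t_r})/C)\ge r$$

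by Lemma 1.2.1, a contradiction. ∎

The argument is in the spirit of the dimension formula for sums of subvarieties in [7].

### 1.3. Random perturbations of function $\delta$

Fix $\varepsilon>0$ and let $\xi_0,\xi_1,\dots$ be independent and uniform on $[0,\varepsilon]$. The function

$$f_\xi(u)=\delta(u)-\sum_{i\ge0}\xi_iu^i/i!,\qquad u\in J=[0,1], \tag{4}$$

is analytic and strictly concave, and differs from $\delta$ by at most $e\varepsilon$. On the real vector space of all derivations $D$ of $\mathbb R$, consider the linear forms

$$\omega_u(D)=D(f_\xi(u))-f_\xi'(u)\,Du,\qquad u\in[0,1].$$

The *locus* of $p\in\mathbb R^N$ over a subfield $K$ is the real zero set of the polynomials over $K$ that vanish at $p$. In characteristic zero, $p$ is a nonsingular point of its locus. Near $p$ the locus is therefore a manifold, and its tangent space at $p$ is $\{Dp: D|_K=0\}$.

**Lemma 1.3.** With probability one, the forms $\omega_u$, $u\in[0,1]$, are linearly independent.

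*Proof.* Fix $s$ and one of the countably many loci $Y\subset\mathbb R^{2s}$ over $\mathbb Q$. Fix also the $\xi_i$ with $i\ge s$. For $(u,y)\in\mathbb R^{2s}$ with distinct $u_j>-\alpha$, the equations $y_j=f_\xi(u_j)$ determine $(\xi_0,\dots,\xi_{s-1})=\Psi(u,y)$ by interpolation. The map $\Psi$ is smooth, and its differential satisfies

$$\dot y_j-f_\xi'(u_j)\dot u_j=-\sum_{i<s}\dot\xi_i\,u_j^i/i!\ .$$

Suppose that $(u_j,f_\xi(u_j))_{j\le s}$ has locus $Y$ and that $\omega_{u_1},\dots,\omega_{u_s}$ are dependent. Then $(\xi_0,\dots,\xi_{s-1})$ is a critical value of $\Psi$ on the nonsingular part of $Y$. This last event is a countable union of compact sets of sequences $\xi$, and by the theorems of Sard and Fubini it has probability zero. We take the union over $s$ and $Y$. ∎

Power series with a related independence property were studied by Wilkie [19].

## 2. EXACT REAL VARIABLE MODELS FOR ZERO-ONE AND MIXED-INTEGER PROBLEMS

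### 2.1. Exact models

Let $f$ be continuous and strictly concave on $J$, and let $1\le k\le n$. Consider a polytope $P$, affine maps $x:P\to\mathbb R^n$, $u_j:P\to J$, $v:P\to\mathbb R$, weights $c_j>0$, and

$$g(w)=\sum_{j=1}^kc_jf(u_j(w))-v(w).$$

These data form an *exact model with $k$ terms* if

$$\{x(w): w\in P,\ g(w)\le0\}=\{0,1\}^n. \tag{5}$$

Its *size* is the number $m$ of inequalities describing $P$. Variables and linear equations are not counted. We denote the least size by $m_f(n,k)$.

**Lemma 2.1.** In an exact model, $g\ge0$ on $P$, and $(u_1,\dots,u_k)$ takes at least $2^n$ values at the vertices of $P$ where $g=0$. In particular, $m\ge n$.

*Proof.* If $g(w)<0$, then $x$ is binary on a neighbourhood of $w$ in $P$, and hence constant on $P$. This contradicts (5).

If two zeros of $g$ have the same $(u_1,\dots,u_k)$, then $g$ vanishes on the segment joining them, so they have the same $x$. By strict concavity, every zero is a convex combination of vertices that are zeros with the same $(u_1,\dots,u_k)$. Finally, $P$ has at most $2^m$ vertices. ∎

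*Note 1.* An exact model yields a penalty form, by Raghavachari's argument [15]. Let $z^*$ be the minimum of a linear function $\ell$ over the points $(x,y)$ of a polytope $Q$ with $x$ binary, assuming there are such points. Minimize $\ell+Mg$ subject to $w\in P$ and $(x(w),y)\in Q$. For large $M$, every vertex with $g>0$ has value above $z^*$. By concavity, the minimizers are then exactly the points with $g=0$ and $\ell=z^*$.

On bounded domains, this covers the cardinality, fixed charge, covering, partitioning and packing problems of [8]. Conversely, if $x$ maps the minimizers of a function $g$ of the above form onto $\{0,1\}^n$, adding a constant to $v$ gives an exact model.

*Note 2.* The affine hull of $P$ has dimension less than $m$. In coordinates on this hull, the inequalities, the maps $u_j,v$ and the weights involve at most

$$m(m+k+1)+k \tag{6}$$

real coefficients.

### 2.2. A lower bound for function $G_\nu$

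**Theorem 2.2.** Let $\nu\in(0,1)$ be exponentially transcendental, and consider an exact model with $k$ terms of $G_\nu$. Suppose that $\alpha$, $\nu$ and the coefficients of $P,u_j,v,c_j$ generate a field of transcendence degree $T$ over $\mathbb Q$. Then

$$2^n\le(6kT+2)^{2k}. \tag{7}$$

Consequently,

$$m_{G_\nu}(n,k)+k+1\ \ge\ \frac{2^{n/(4k)}}{3\sqrt k}. \tag{8}$$

*Proof.* Let $K$ be generated over $C$ by the numbers listed, so that $\operatorname{td}(K/C)\le T$. The vertices of $P$ have coordinates in $K$. Let $A\subset K$ be the finite set of nonzero values $\delta(u_j(w))$, where $j\le k$ and $w$ is a vertex with $g(w)=0$. Write $A^\nu=\{a^\nu:a\in A\}$. We shall confine $A\cup A^\nu$ to a space of small dimension.

For a $\mathbb Q$-subspace $V\supset C$ with $\dim(V/C)<\infty$, put

$$K_V=K(V,e^V),\qquad\Delta(V)=\operatorname{td}(K_V/K)-\dim(V/C).$$

Then $\Delta(C)=0$, and (A) gives

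$$\Delta(V)\ge-T. \tag{9}$$

*Step 1.* Let $U$ be the $\mathbb Q$-span of $\log A$, and put $V_0=C+U+\nu U$. Adjoining a number $s$ to $V$ does not increase $\Delta$ if $s$ or $e^s$ already lies in $K_V$. We adjoin first the numbers $\log a$ and then the numbers $\nu\log a$. This shows that $\Delta(V_0)\le0$. Also, $A\cup A^\nu\subset K_{V_0}$.

*Step 2.* Suppose that $V\supset V_0$ does not contain $A\cup A^\nu$. Then there is a vertex $w$ with $g(w)=0$ for which the $2k$ numbers $a_j=\delta(u_j(w))$ and $a_j^\nu$ do not all lie in $V$.

Their classes generate a free subgroup of $\mathbb R/V$, of rank $h$ with $1\le h\le2k$. Choose integer combinations $s_1,\dots,s_h$ of these numbers whose classes form a basis of the subgroup. Put $V'=V+\sum\mathbb Qs_i$. Each of the $2k$ numbers is an element of $V$ plus an integer combination of the $s_i$. Thus

$$\sum_jc_j\big(e^{a_j}+e^{a_j^\nu}\big)=v(w)$$

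is a Laurent polynomial equation for $e^{s_1},\dots,e^{s_h}$ over $K_V$. At least one nonconstant monomial occurs. All such monomials occur with positive coefficients, so they cannot cancel, and the equation is nontrivial.

Since $s_i\in K_{V_0}\subset K_V$, we obtain $\operatorname{td}(K_{V'}/K_V)\le h-1$. Hence $\Delta(V')\le\Delta(V)-1$.

By (9), this step can be repeated at most $T$ times, starting from $V_0$. We reach a space $V^*\supset V_0$ with

$$A\cup A^\nu\subset V^*,\qquad\dim(V^*/V_0)\le2kT. \tag{10}$$

*Step 3.* The elements of $e^U$ and $e^{\nu U}$ are algebraic over $\mathbb Q(A,A^\nu)$, and $V_0\subset C(\nu,U)$. Lemma 1.2.1 and (10) therefore give

$$\dim U\le\operatorname{td}\big(C(\nu,U,A,A^\nu)/C(\nu,U)\big)\le2kT .$$

It follows that $\dim(V^*/C)\le2\dim U+2kT\le6kT$. The $C$-span $W$ of $V^*$ thus has dimension at most $6kT+1$ over $C$.

*Step 4.* The tensors $a\otimes a^\nu$, $a\in A$, lie in $W\otimes_CW$. They are independent by Lemma 1.2.2, so $|A|\le(6kT+1)^2$. Allowing for the value $0$, each $u_j$ takes at most $(6kT+2)^2$ values at the vertices where $g=0$. Lemma 2.1 now gives (7).

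By (6), we can arrange that $1\le T\le(m+k+1)^2$. Then $6kT+2\le9k(m+k+1)^2$, and (8) follows. ∎

*Note.* Zero-one variables enter only through Lemma 2.1. The proof shows that any concave program $\min_Pg$, with $m$ inequalities and $k$ terms of $G_\nu$, has at most $(3\sqrt k\,(m+k+1))^{4k}$ distinct optimal vectors $(u_1,\dots,u_k)$.

The closest earlier result is that of Fiorini, Rothvoß and Tiwary [9], refined by Padrol [13]. They count coefficients to show that an $N$-gon with algebraically independent coordinates needs $\Omega(\sqrt N)$ inequalities in any extended formulation. There the vertices are prescribed and generic. Here the modeller may choose them anywhere on the curve, and the proof must exclude every choice. The function $\Delta$ is a Hrushovski predimension, as in [10]. The lower bounds of [17] concern a different resource, the number of integer variables.

### 2.3. Convex semialgebraic constraints and separate concave constraints

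For the functions of 1.3 we can admit a much wider class of models. It includes semidefinite constraints, and also separate concave constraints as in (38) of [8].

**Theorem 2.3.** Let $f=f_\xi$ satisfy the conclusion of Lemma 1.3. Let $P$ be a convex semialgebraic set, and let $u_j:P\to[0,1]$ and $v_j:P\to\mathbb R$ be affine. Suppose that all of them are defined over a field $K\subset\mathbb R$ of finite transcendence degree $T$. Put

$$S=\{w\in P: v_j(w)\ge f(u_j(w)),\ j=1,\dots,k\}.$$

If $x$ is affine and $x(S)$ is finite, then

$$|x(S)|\le\big(k^2(T+2k)\big)^k. \tag{11}$$

For $k=1$ we have $|x(S)|\le\max(1,T)$.

*Proof.* We use induction on $k$. With no concave constraint, $S$ is convex and $|x(S)|\le1$. If some point of $P$ satisfies all $k$ constraints strictly, then $x$ is constant on $P$, as in Lemma 2.1. Assume that there is no such point.

Let $w\in S$, and let $I\ne\emptyset$ index the concave constraints that are tight at $w$. The locus of $w$ over $K$ lies in $P$ near $w$, since the polynomials defining $P$ keep their signs there.

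Let $D$ be a derivation vanishing on $K$. Along a curve in the locus with velocity $Dw$, the derivative of $v_j-f(u_j)$, for $j\in I$, is $\omega_{u_j(w)}(D)$. These derivatives cannot all be positive, since we would obtain a strictly feasible point. By Gordan's theorem, there are $\lambda_j\ge0$, not all zero, such that

$$\theta_w=\sum_{j\in I}\lambda_j\,\omega_{u_j(w)}$$

vanishes on all derivations that vanish on $K$.

The forms with this property make up a real space of dimension $T$. Choose at most $T$ of the $\theta_w$ that span all the others. Let $B$ be the set of points $u$ for which $\omega_u$ occurs in a chosen form, so that $|B|\le kT$. As the $\omega_u$ are independent and $\lambda_j\ge0$, every $w\in S$ has $u_j(w)\in B$ for some $j$.

There are at most $k^2T$ pairs $(j,b)$ with $b\in B$. For each pair, add to $P$ the linear constraints $u_j=b$ and $v_j\ge f(b)$. This leaves $k-1$ concave constraints and raises the transcendence degree by at most $2$. Induction gives (11), and gives the bound $T$ when $k=1$. ∎

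**Corollary 2.3.** For almost every $\xi$, and all $1\le k\le n$,

$$m_{f_\xi}(n,1)\ge2^{n/2}-1,\qquad m_{f_\xi}(n,k)+k+1\ge2^{n/(2k)}/k. \tag{12}$$

If $P$ in (5) is allowed to be any convex semialgebraic set, a model with one term of $f_\xi$ still needs $2^n$ algebraically independent coefficients, and this number is attained.

*Proof.* For one term, normalize $c_1=1$. Theorem 2.3 gives $T\ge2^n$, while for a polytope $T\le m(m+2)$ by Note 2 of 2.1. For $k$ terms, introduce variables $v_j$ with $\sum c_jv_j=v$. Then apply (11), where $T+2k\le(m+k+1)^2$ by (6).

The value $T=2^n$ is attained by a simplex whose $2^n$ vertices are mapped to points of the graph with distinct rational abscissae. ∎

### 2.4. A model for every strictly concave function

**Theorem 2.4.** For every continuous strictly concave $f$ and $1\le k\le n$,

$$m_f(n,1)\le4\cdot2^{n/2},\qquad m_f(n,k)\le6k\,2^{n/(2k)}. \tag{13}$$

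*Proof.* Put $q=2^{\lfloor n/2\rfloor}$ and $q'=2^{\lceil n/2\rceil}$. Choose interior points $a_1<\dots<a_q$ of $J$ at which $f$ is differentiable. Put $h_{ii}=0$, and for $l\ne i$ choose

$$f(a_l)-f(a_i)<h_{il}<f'(a_i)(a_l-a_i).$$

Take $0=b_1<\dots<b_{q'}=b$, with $b$ small. The intervals $J_i=[a_i,a_i+b]$ are then disjoint and interior to $J$. Moreover, for $l\ne i$, all $j$, and every supergradient $\beta$ of $f$ at a point of $J_i$,

$$f(a_l+b_j)-f(a_i+b_j)<h_{il}<\beta(a_l-a_i). \tag{14}$$

The variables are $v$ and probability vectors $\lambda\in\mathbb R^q$, $\mu\in\mathbb R^{q'}$. Put $u=\sum\lambda_la_l+\sum\mu_jb_j$ and impose

$$v\le\sum_j\mu_jf(a_i+b_j)+\sum_l\lambda_lh_{il},\qquad i=1,\dots,q. \tag{15}$$

For each $i<q$, require $(u,v)$ to lie on or below the secant line of $f$ through $a_i+b$ and $a_{i+1}$. Finally, require $v\ge\min_{l,j}f(a_l+b_j)$. There are $3q+q'\le4\cdot2^{n/2}$ inequalities in all.

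By (14) and concavity, every pair of unit vectors $\lambda,\mu$ is feasible with $v=f(u)$. Conversely, take any feasible point. If $u$ lies between two of the intervals $J_i$, a secant gives $v<f(u)$. If $u\in J_i$ and $\beta$ is a supergradient at $u$, then (14) and (15) give

$$v\le f(u)+\beta\Big(a_i+\sum\mu_jb_j-u\Big)+\beta\Big(\sum\lambda_la_l-a_i\Big)=f(u).$$

Equality requires $\lambda_i=1$, and $a_i+b_j=u$ whenever $\mu_j>0$. So $\lambda$ and $\mu$ are unit vectors. We let $x$ be the linear map that sends these unit vectors to the binary codes of their indices.

For $k$ terms, split the variables into $k$ blocks of at most $\lceil n/k\rceil$. Take the product of their models and add the nonnegative functions $g$. ∎

Grouping vertices into about $\sqrt N$ clusters is an idea used for polygons in [11] and [18].

By (12) and (13), the worst-case size with one term is $\Theta(2^{n/2})$. By (8), (12) and (13), the least number of terms compatible with polynomial size is of order $n/\log n$, both for $G_\nu$ with $\nu$ exponentially transcendental and for almost every $f_\xi$.

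### 2.5. Models of linear size

The lower bounds fail for the functions from which $G_\nu$ is composed.

**Theorem 2.5.** If $f$ is of exponential type $d$, then $n\le m_f(n,1)\le4dn+3$.

*Proof.* The lower bound is in Lemma 2.1. After a translation and a scaling in (1), we may assume that $\gamma_0(0)=1$, $u'(0)\ne0$ and $f''(u(0))<0$. For $s$ near $0$ define $h_s\in H$ by

$$h_s=\kappa\big[f(u(s))\gamma_0+f'(u(s))(\gamma_1-u(s)\gamma_0)-\gamma_2\big],$$

where $\kappa>0$ is chosen so that $h_0''(0)=2$. We have $h_s(s)=h_s'(s)=0$. Fix $0<\eta\le1$ so small that $1\le h_s''(t)\le3$ and $1/2\le\gamma_0(t)\le2$ for $|s|,|t|\le\eta$.

Take a basis $1,t,\phi_3,\dots,\phi_d$ of $H$ with $|\phi_l(t)|\le t^2$ on $[-1,1]$. Let $\|h\|$ be the sum of the absolute values of the coefficients of the $\phi_l$ in $h$. Let $R$ bound $\|h_s(\cdot+\tau)\|$ for $|s|,|\tau|\le\eta$.

Choose $0<\rho<1$ with $3\rho+2R\rho^2<1/32$, and put $\varepsilon_i=\eta(\rho/2)^{n+1-i}$. Then $\sum_{l<i}\varepsilon_l\le\rho\varepsilon_i$ and $\sum_{l\le n}\varepsilon_l\le\eta$.

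Let $\Gamma_i$ be the cone of linear functionals $p$ on $H$ satisfying

$$|p(t)|\le\rho\varepsilon_i\,p(1),\qquad|p(\phi_l)|\le(\rho\varepsilon_i)^2p(1),\quad l=3,\dots,d.$$

It contains the evaluation $\mathrm{ev}_\tau$ for $|\tau|\le\rho\varepsilon_i$. By the choice of $\rho$, a function $\psi\in H$ has $p(\psi)>0$ for all nonzero $p\in\Gamma_i$, provided that

$$\psi(0)\ge\varepsilon_i^2/32,\qquad|\psi'(0)|\le3\varepsilon_i,\qquad\|\psi\|\le2R. \tag{16}$$

*The model.* Put $w_0=\theta\,\mathrm{ev}_0$, with a variable $\theta\le2$. For $i=1,\dots,n$ impose

$$p_i,q_i\in\Gamma_i,\qquad w_{i-1}=p_i+q_i,\qquad w_i(h)=p_i(h)+q_i(h(\cdot+\varepsilon_i))\quad(h\in H),$$

$$0\le x_i\le1,\qquad x_i\le2q_i(1),\qquad1-x_i\le2p_i(1).$$

Finally, impose $w_n(\gamma_0)=1$ and $w_n(\gamma_1)\in u([-\eta,\eta])$, and put $g=f(w_n(\gamma_1))-w_n(\gamma_2)$. Since $p_i(1)+q_i(1)=\theta$ for every $i$, this is a polytope, and $\theta>0$ on it. It has $4dn+3$ inequalities.

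For binary $x$, put $t_i=\sum_{l\le i}x_l\varepsilon_l$, $\theta=1/\gamma_0(t_n)$, $w_i=\theta\,\mathrm{ev}_{t_i}$, $q_i=x_iw_{i-1}$ and $p_i=(1-x_i)w_{i-1}$. This is a feasible point with $g=0$.

*Exactness.* At any feasible point, choose $|s|\le\eta$ with $u(s)=w_n(\gamma_1)$. Then $\kappa g=w_n(h_s)$. We prove the following by induction on $i$. If $h=h_s(\cdot+\tau)$ with $0\le\tau\le\sum_{l>i}\varepsilon_l$, then $w_i(h)\ge0$, and equality requires $x_1,\dots,x_i$ to be binary.

For $i=0$ this follows from $h_s(\tau)\ge0$. For $i\ge1$, put $h^+=h(\cdot+\varepsilon_i)$, and let $\zeta=s-\tau$ be the double zero of $h$. The induction hypothesis applies to both $h$ and $h^+$.

- If $\zeta\le\varepsilon_i/4$, then $h'(\varepsilon_i/4)\ge0$, and $1\le h''\le3$ gives $h(\varepsilon_i)-h(0)\ge3\varepsilon_i^2/16$. So $\psi=h^+-h$ satisfies (16). We have $w_i(h)=w_{i-1}(h)+q_i(\psi)\ge0$. Equality requires $w_{i-1}(h)=0$ and $q_i=0$, whence $x_i=0$.
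- If $\zeta\ge3\varepsilon_i/4$, then symmetrically $\psi=h-h^+$ satisfies (16). We have $w_i(h)=w_{i-1}(h^+)+p_i(\psi)\ge0$. Equality requires $w_{i-1}(h^+)=0$ and $p_i=0$, whence $x_i=1$.
- Otherwise both $h$ and $h^+$ satisfy (16), and $w_i(h)=p_i(h)+q_i(h^+)>0$.

Taking $i=n$ proves (5). ∎

Thus $\delta$, $e^\delta$ and $\delta^\nu$ need at most $12n+3$, $16n+3$ and $20n+3$ inequalities respectively, for every $\alpha>0$.

For conics the phenomenon is known. One concave quadratic term already gives NP-hardness [12], [14], and polygons inscribed in a circle or a parabola can have formulations of logarithmic size [5], [6], [2]. The case of $\delta$, whose graph is a hyperbola, is a projective variant of these. In [2] the function $u^{1+\varepsilon}$ is handled by approximation with a parabola, whereas Theorem 2.5 places the points exactly on the graph. The splitting $w=p+q$ is Balas's disjunctive device [3].

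The lower bounds concern exact models and say nothing about models with an integrality tolerance. Theorem 2.2 names no particular $\nu$, and for one term of $G_\nu$ it leaves the size between the orders $2^{n/4}$ and $2^{n/2}$.
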